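# Tight Complexity of the nPD-VR Policy Evaluation Algorithm with Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The nPD-VR algorithm of Wai, Hong, Yang, Wang and Tang evaluates a policy from $m$ transitions with a smooth nonlinear approximator. It is known to reach an $\epsilon$-stationary point with $\mathcal O(m/\epsilon)$ gradient calls. We determine how far this guarantee can be improved by choosing the constant step sizes and the batch size $b$, or by switching from SAGA to loopless SVRG. We keep the algorithm's stationarity measure and uniformly drawn output.

Normalize the smoothness constant to one, let $\kappa$ be the dual condition number, and let $\Delta$ bound the initial error. For $m\ge20$, $1\le b\le m$, $\kappa$ above a universal constant and $\epsilon\le\Delta/(16\kappa)$, the worst-case number of calls under the best tuning is
$$\Theta\Big(m+\big(b\kappa+m\sqrt{\kappa/b}\big)\Delta/\epsilon\Big).$$
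Hence the factor $m/\epsilon$ is unavoidable for the published single-sample algorithm. The best batch size gives $\Theta(m+(\kappa+(\kappa m)^{2/3})\Delta/\epsilon)$, and this lower bound persists when no constraint is ever active. The hard instances are on-policy evaluation problems with five parameters.

## 1 Introduction

Temporal-difference learning may diverge when the value function is approximated nonlinearly. Bhatnagar et al. [1] obtained a convergent method by minimizing the mean squared projected Bellman error (MSPBE). Wai et al. [2] wrote the MSPBE of a stored trajectory as a finite-sum saddle problem, non-convex in the primal variable and strongly concave in the dual. Their nPD-VR algorithm takes simultaneous primal and dual steps along a SAGA gradient estimate.

Their bound of $\mathcal O(m/\epsilon)$ gradient calls is also the cost of computing a full gradient at every step, so it shows no gain from variance reduction. Their step size conditions moreover contain a factor $\kappa^4$. They close by suggesting two improvements, namely SVRG and minibatches. This leaves open whether the factor $m$ comes from the analysis or from the algorithm, and what the suggested variants can achieve.

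We answer both questions for constant step sizes, in the parameter range given in the abstract. We make two contributions.

- **Lower bounds on policy evaluation instances.** For all step sizes, batch sizes and refresh rates, the algorithm needs $\Omega(m+(b\kappa+m\sqrt{\kappa/b})\Delta/\epsilon)$ calls. In the hard instance, a slowly drifting dual variable keeps the stored gradients stale. The resulting noise repeatedly pushes the primal iterate off an active constraint. A second instance, with no active constraint, gives $\Omega(m+(\kappa+(\kappa m)^{2/3})\Delta/\epsilon)$.
- **A matching upper bound.** For the single-sample algorithm, the coefficient $m\kappa^4$ improves to $\kappa+m\sqrt\kappa$. The proof compares the trajectory with delayed copies of itself. It uses the fact that the loss of each transition is concave in the dual variable.

**Related Work** Du et al. [3] introduced variance reduced primal-dual methods for linear policy evaluation. In composite non-convex minimization, Reddi et al. [4] proved upper bounds of order $m/\epsilon$ for single samples and $m^{2/3}/\epsilon$ for minibatches. Li and Li [5] obtained $(b+m/\sqrt b)/\epsilon$ for an SVRG variant. At fixed $\kappa$, our lower bound has this same dependence on $b$ and $m$.

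For gradient descent ascent, the standard analysis uses a step size ratio of order $\kappa^2$ [6]. That ratio is optimal when the dual problem only satisfies a Polyak–Łojasiewicz (PŁ) condition [7]. Li et al. [8] showed that a ratio of order $\kappa$ is necessary and sufficient for local convergence, and one of our step size examples follows theirs in spirit. Starting a two-dimensional quadratic on a slow eigenvector is also a known device for lower bounds; see [9].

Zhou [10] and Peng et al. [11] determined the oracle complexity of general non-convex strongly concave finite sums under mean-squared smoothness. Bounds that apply to all algorithms cannot answer our questions, because recursive gradient estimators achieve $m+\sqrt m/\epsilon$ at fixed $\kappa$ [10–13].

**Organization** §2 sets up the problem and §3 states the algorithm. §4 gives the main results and derives the lower bound from its key lemmas. The remaining proofs are in the supplementary material.

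## 2 Policy Evaluation as a Primal-Dual Problem

Fix a Markov decision process with reward $\mathcal R$ and discount $\gamma\in(0,1)$. Let $s_1,a_1,\dots,s_m,a_m,s_{m+1}$ be a trajectory of the policy to be evaluated. Let $V_\theta$, $\theta\in\mathbb R^d$, be a smooth family of value functions, and write $g_\theta(s)=\nabla_\theta V_\theta(s)$. The empirical MSPBE problem of [2] is
$$\min_{\theta\in\Theta}\max_{w\in\mathsf W}\ \mathcal L(\theta,w)=\frac1m\sum_{i=1}^m\mathcal L_i(\theta,w),$$
$$\mathcal L_i(\theta,w)=\big[\mathcal R(s_i,a_i)+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big]\,g_\theta(s_i)^\top w-\tfrac12\big(g_\theta(s_i)^\top w\big)^2. \tag{1}$$
Here $\Theta$ is compact and convex, and $\mathsf W$ is closed and convex. Each $\mathcal L_i$ is concave in $w$.

We write $z=(\theta,w)$ and $\Phi(\theta)=\max_{w\in\mathsf W}\mathcal L(\theta,w)$. Let $F_i=(\nabla_\theta\mathcal L_i,-\nabla_w\mathcal L_i)$, and let $F$ be the average of the $F_i$. The projection onto $\Theta\times\mathsf W$ is denoted by $\Pi$.

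## 3 The nPD-VR Algorithm with Minibatches

Let $\beta$ be the primal step size, $\alpha$ the dual step size, and $D=\operatorname{diag}(\beta I,\alpha I)$. Following [14], a *refresh law of rate* $p\in(0,1]$ is the law of a random set $J\subseteq\{1,\dots,m\}$ with $\mathbb P(i\in J)=p$ for every $i$.

> **Algorithm 1** (nPD-VR with batch size $b$ and refresh rate $p$).
>
> 1. Given $z_0\in\Theta\times\mathsf W$, store every $F_i(z_0)$ and set $\tau_i(0)=0$.
> 2. For $k=0,\dots,K-1$, independently draw uniform indices $i_1,\dots,i_b$ and a refresh set $J_k$. Put
> $$\mathsf G_k=\frac1m\sum_{i=1}^mF_i(z_{\tau_i(k)})+\frac1b\sum_{t=1}^b\big[F_{i_t}(z_k)-F_{i_t}(z_{\tau_{i_t}(k)})\big],\qquad z_{k+1}=\Pi(z_k-D\mathsf G_k).$$
> Set $\tau_i(k+1)=k$ for $i\in J_k$, and $\tau_i(k+1)=\tau_i(k)$ otherwise.
> 3. Return $z_{\tilde K}$, with $\tilde K$ uniform on $\{1,\dots,K\}$.

The published algorithm has $b=1$ and a uniform singleton $J_k$. A uniform set of size $b$ gives minibatch SAGA. Refreshing all indices together with probability $p$ gives loopless SVRG. The *cost* is the expected number of gradient calls, $m+K(b+mp)$.

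The dual projection is used in the experiments of [2]. Their theory instead assumes that the unprojected iterates stay in $\mathsf W$, in which case the projection does nothing.

The errors $\mathsf e_k=\mathsf G_k-F(z_k)$ are martingale differences. Given the past, $\mathsf e_k$ is an average of $b$ independent centered samples of $F_i(z_k)-F_i(z_{\tau_i(k)})$.

## 4 Complexity Analysis

Multiplying $V_\theta$ and $\mathcal R$ by a common factor rescales every $\mathcal L_i$, so we normalize the smoothness constant to one.

**Assumption 1.** Each $\mathcal L_i$ is $C^2$. On $\Theta\times\mathsf W$, the blocks $\nabla^2_{\theta\theta}\mathcal L_i$, $\nabla^2_{\theta w}\mathcal L_i$ and $\nabla^2_{ww}\mathcal L_i$ have operator norm at most $1$.

**Assumption 2.** On $\Theta\times\mathsf W$, $\nabla^2_{ww}\mathcal L\preceq-I/\kappa$.

**Assumption 3.** The *initial error* $\Phi(\theta_0)-\min_\Theta\Phi+\|\nabla_\theta\mathcal L(z_0)\|^2+\kappa\|\nabla_w\mathcal L(z_0)\|^2$ is at most $\Delta$.

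Let $\mathcal P=\mathcal P(m,\kappa,\Delta,\gamma)$ be the class of problems (1), with starting points, that satisfy these assumptions.

**Summary of Main Results** With $(\bar\theta,\bar w)=\Pi(z-DF(z))$, define
$$\mathcal G(z)=\beta^{-2}\|\bar\theta-\theta\|^2+\alpha^{-2}\|\bar w-w\|^2,\qquad \bar{\mathcal G}=\mathbb E\,\mathcal G(z_{\tilde K}).$$
A projection is *inactive* if it moves no point on any sample path, either in the $K$ iterations or in evaluating $\mathcal G$ at the iterates. If the dual projection is inactive, then $\mathcal G$ is the measure of [2, Eq. (24)]. If both are inactive, then $\mathcal G=\|\nabla\mathcal L\|^2$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

> **Theorem 1 (lower bound).** There is a universal $\kappa_0$ for which the following holds. Let $m\ge20$, $\kappa\ge\kappa_0$, $\gamma\in(0,1)$ and $0<\epsilon\le\Delta/(16\kappa)$. Fix any $\alpha,\beta>0$, integers $b,K\ge1$, and a refresh law of rate $p$. Put $M_K=\min\{K,\lceil1/p\rceil\}$.
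>
> (a) If $\bar{\mathcal G}\le\epsilon$ on every instance of $\mathcal P$ on which the dual projection is inactive, then
> $$K\ge c\big(\kappa+M_K\sqrt{\kappa/b}\big)\Delta/\epsilon .$$
> (b) If $\bar{\mathcal G}\le\epsilon$ on every instance of $\mathcal P$ on which both projections are inactive, then
> $$K\ge c\big(\kappa+(\kappa^2M_K^2/b)^{1/3}\big)\Delta/\epsilon .$$

The hard instances depend on the algorithm's parameters. They have $d=5$, and $V_\theta(s)$ is a polynomial of degree at most three in $\theta$.

> **Theorem 2 (upper bound).** There is a universal $c_0\in(0,1/4]$ such that the step sizes
> $$\alpha=c_0\min\{1,p\sqrt{b\kappa}\},\qquad\beta=c_0\alpha/\kappa \tag{2}$$
> give, on every instance of $\mathcal P$ and for all $b$, $K$ and refresh laws of rate $p$,
> $$\bar{\mathcal G}\le C\big(\kappa+p^{-1}\sqrt{\kappa/b}\big)\Delta/K .$$

> **Corollary 1.** In the parameter range of Theorem 1, fix $b\le m$. The least cost at which Algorithm 1 guarantees $\bar{\mathcal G}\le\epsilon$ on $\mathcal P$ is
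> $$\Theta\Big(m+\big(b\kappa+m\sqrt{\kappa/b}\big)\Delta/\epsilon\Big). \tag{3}$$
> Every refresh law of rate $p=b/m$ attains this order. If $b$ is also optimized, the least cost is
> $$\Theta\Big(m+\big(\kappa+(\kappa m)^{2/3}\big)\Delta/\epsilon\Big). \tag{4}$$
> The order (4) is attained at $b=\lceil(m^2/\kappa)^{1/3}\rceil$. It remains necessary if the guarantee is required only when both projections are inactive.

**Comparison to Prior Work** The conditions in [2, Eqs. (83)–(84)] force $\beta=\mathcal O(1/(m\kappa^4))$. The coefficients of $1/\epsilon$ therefore compare as follows.

| Variant | In [2] | Tight order |
|---|---|---|
| Single sample | upper bound, at best $m\kappa^4$ | $\kappa+m\sqrt\kappa$ |
| Batch size $b$ | not analyzed | $b\kappa+m\sqrt{\kappa/b}$ |
| Best batch size | $m^{2/3}$ suggested at fixed $\kappa$ | $\kappa+(\kappa m)^{2/3}$ |

The closest later analysis that we know of gives the coefficient $m^{2/3}\kappa^2$ for simultaneous SVRG descent ascent [12]. It assumes only a PŁ condition and measures $\|\nabla\Phi\|^2$, so it is not directly comparable.

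Methods with recursive estimators, smoothing or acceleration can be faster. They attain $\sqrt m\,\kappa$ for a primal-dual residual [13], and $\min\{\sqrt m\,\kappa,m^{3/4}\sqrt\kappa\}$ up to logarithms for $\|\nabla\Phi\|^2$ [10, 11]. Theorem 1(b) shows that no tuning of Algorithm 1 reaches their $\sqrt m$ dependence at fixed $\kappa\ge\kappa_0$.

### 4.1 Proof Outline

**Key Lemmas** The lower bound is proved on quadratic problems and then transferred to policy evaluation. Put
$$\nu=2/\kappa,\qquad\bar\epsilon=2\epsilon/\Delta\le1/(8\kappa).$$
Choose five disjoint sets $S_1,\dots,S_5$ of odd indices in $\{1,\dots,m\}$, each of size $2\lfloor m/20\rfloor$. The weights $\chi_i^j=(m/|S_j|)\mathbf 1\{i\in S_j\}$ are at most $20$ and average to $1$ over $i$.

A *model* has primal variable $\mathbf x=(x,y)$, dual variable $\mathbf u=(u,v)$, compact box constraints, a starting point, and components
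$$Q_i=q(\mathbf x)+\langle\mathbf u,E_i(\mathbf x)\rangle-\tfrac12\nu_1\chi_i^1u^2-\tfrac12\nu\chi_i^2v^2. \tag{5}$$
Here $q$ is quadratic with $\|\nabla^2q\|\le1/2$, each $E_i$ is affine and $\frac12$-Lipschitz, and $\nu\le\nu_1\le1/40$. Unless stated otherwise, $\nu_1=\nu$ and variables start at zero. We write $\Phi_Q$, $\Delta_Q$ and $\bar{\mathcal G}_Q$ for the model's primal function, initial error and expected output residual.

A model is *wide* in a coordinate if, in that coordinate, every point to be projected lies strictly inside the box. There are finitely many sample paths, so a sufficiently large box achieves this. We always take the dual box large enough to contain the unconstrained dual maximizer for every feasible $\mathbf x$.

**Lemma 1.** *Under the hypothesis of Theorem 1(b), every model with $\Delta_Q>0$ that is wide in all coordinates satisfies $\bar{\mathcal G}_Q\le\bar\epsilon\Delta_Q$. Under the hypothesis of Theorem 1(a), wideness in $y$ is not needed.*

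The next lemma restricts the step sizes and shows that a small primal step is slow.

**Lemma 2.** *Under the hypothesis of Theorem 1(b), we have $\alpha<80$, $\beta<4\alpha\nu$ and $K\bar\epsilon\ge1/(8\beta)$.*

A large primal step makes the stored gradients stale. The next two lemmas turn this staleness into a residual, first at a constraint and then in a weakly damped primal-dual oscillation.

**Lemma 3.** *Under the hypothesis of Theorem 1(a), if $\beta\ge\beta_*:=\sqrt{b/\kappa}/M_K$, then $K\bar\epsilon\ge c/\beta_*$.*

**Lemma 4.** *Under the hypothesis of Theorem 1(b), $K\bar\epsilon\ge c\kappa^2\beta^2M_K^2/b$.*

**Proof of Theorem 1** The hypothesis of (a) implies that of (b). Lemma 2 gives $\beta<640/\kappa$, and hence $K\bar\epsilon\ge c\kappa$. For (a), we get $K\bar\epsilon\ge c/\beta_*$ from Lemma 2 if $\beta<\beta_*$, and from Lemma 3 otherwise. For (b), multiply Lemma 4 by $(K\bar\epsilon)^2\ge1/(64\beta^2)$ and take cube roots. ∎

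Theorem 2 is proved in Appendix E. Its key step, Lemma 5, bounds the distance between the trajectory and its delayed copies by the primal movement plus the total noise. The coefficient of the noise depends on neither the delay nor $\kappa$. One window of delays then controls the estimator's variance, and another controls the dual movement.

**Proof of Corollary 1** Theorem 2 with $p=b/m$ gives the upper bounds. Both parts of Theorem 1 give $bK\ge cb\kappa\Delta/\epsilon$.

Suppose $M_K=\lceil1/p\rceil$. Part (a) gives $mpK\ge cm\sqrt{\kappa/b}\,\Delta/\epsilon$. Part (b) and $b+mp\ge b^{1/3}(mp)^{2/3}$ give a cost of at least $c(\kappa m)^{2/3}\Delta/\epsilon$.

Suppose instead $M_K=K$. Part (a) gives $1\ge c\sqrt{\kappa/b}\,\Delta/\epsilon$, so the initialization cost $m$ covers the last term of (3). Part (b) gives $bK\ge c\kappa^2(\Delta/\epsilon)^3$. Therefore $m+bK\ge m^{2/3}(bK)^{1/3}\ge c(\kappa m)^{2/3}\Delta/\epsilon$. ∎

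## 5 Conclusions and Extensions

We have determined the worst-case cost of constant-step nPD-VR up to universal constants, in the range of Theorem 1. The published dependence on $m$ is tight for single samples, while the dependence on $\kappa$ was far from tight. Minibatches deliver the suggested exponent $2/3$ and no better. Loopless SVRG has the same worst-case order as SAGA.

The term $m\sqrt{\kappa/b}$ uses the fact that $\mathcal G$, as in [2], evaluates the projected gradient at the algorithm's own step size. The lower bound in (4) holds for the plain squared gradient norm. Varying step sizes, other output rules and the criterion $\|\nabla\Phi\|^2$ are not covered.

# Supplementary Material

Appendices C and E use the auxiliary Lemma 6, which is proved independently in Appendix F.

## A Proof of Lemma 1

Replace $Q_i(z)$ by $t^2Q_i(z/t)$, and scale the boxes and the starting point by $t$. This multiplies both $\bar{\mathcal G}_Q$ and $\Delta_Q$ by $t^2$. We may therefore assume $\Delta_Q=\Delta/2$, and we must show $\bar{\mathcal G}_Q\le\epsilon$.

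**The instance.** Let
$$\theta=(\mathbf a,a_0,\mathbf x),\qquad w=(\mathbf u,H+t,\mathbf o),$$
both in $\mathbb R^2\times\mathbb R\times\mathbb R^2$, where $H$ is a large constant. The variables $\mathbf x,\mathbf u$ keep their boxes and starting values. The auxiliary coordinates $\mathbf a,a_0,t,\mathbf o$ range over $[-1,1]$ and start at zero.

Put $\nu_j=\nu$ for $j\ge2$. For $i\in S_j$, let $\phi_i$ be $\pm(\nu_j\chi_i^j)^{1/2}$ times the $j$th unit vector of $\mathbb R^5$, with each sign used on half of $S_j$. All other $\phi_i$, including $\phi_{m+1}$, are zero. Then $\sum_i\phi_i=0$ and $\phi_i\phi_{i+1}^\top=0$.

Take a deterministic cycle on $m+1$ distinct states, with one action and reward $1/\eta$ everywhere. Set $V_\theta(s_{m+1})=0$. For $i\le m$ set
$$V_\theta(s_i)=\phi_i^\top\theta+\eta\psi_i(\theta),\qquad \psi_i=\tfrac12(\phi_i^\top\theta)^2+\langle\mathbf a,E_i(\mathbf x)\rangle+a_0\big(q(\mathbf x)/H+\nu H\big).$$

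**The limit.** For fixed $H$, substitution into (1) gives
$$\mathcal L_i=\eta^{-1}\phi_i^\top w+\nabla\psi_i^\top w-(\phi_i^\top\theta)(\phi_i^\top w)-\tfrac12(\phi_i^\top w)^2+\mathcal O(\eta),$$
with the error measured in $C^2$ on the box. The leading term containing $\gamma$ vanishes because $\phi_i\phi_{i+1}^\top=0$.

Subtract the linear function $\eta^{-1}\phi_i^\top w+\nu H(1-\chi_i^3)t$ from $\mathcal L_i$, and discard additive constants. These linear functions sum to zero over $i$. Subtracting them therefore does not change $F$, the estimator $\mathsf G_k$, the Hessians or the initial error. As $\eta\to0$ and then $H\to\infty$, the remainder converges in $C^2$ to
$$Q_i(\mathbf x,\mathbf u)+\langle\mathbf a,E_i'\mathbf o\rangle-\tfrac\nu2\big(\chi_i^3t^2+\chi_i^4o_1^2+\chi_i^5o_2^2\big), \tag{6}$$
where $E_i'$ is the linear part of $E_i$.

The Hessian blocks of (6) have norm at most $1/2$, and its average is $2/\kappa$-strongly concave in the dual variables. Its primal function is at least $\Phi_Q(\mathbf x)$, with equality at $\mathbf a=0$. When all auxiliary coordinates vanish, so do all component derivatives in those coordinates. Hence (6) has initial error $\Delta/2$, and Algorithm 1 reproduces the model's run on it.

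Every sufficiently close instance therefore belongs to $\mathcal P$. On each of the finitely many sample paths, the iterates and the points to be projected converge to those of (6). For sufficiently close instances, the projections are thus inactive in the auxiliary coordinates and in all wide coordinates. The hypothesis gives $\bar{\mathcal G}\le\epsilon$ on these instances, and in the limit $\bar{\mathcal G}_Q\le\epsilon$. ∎

## B Proof of Lemma 2

On a wide model the gradient is affine and the estimator is unbiased. The mean iterate therefore follows exact descent ascent. Jensen's inequality gives $\mathbb E\mathcal G(z_k)\ge\|F(\mathbb Ez_k)\|^2$.

**The dual step.** Take $Q_i=-\frac12\nu_1\chi_i^1u^2$ with $\nu_1=1/40$ and $u_0=1$. If $\alpha\ge80$, then $|\mathbb Eu_k|=|1-\alpha\nu_1|^k\ge1$. Thus $\bar{\mathcal G}_Q\ge\nu_1^2=\Delta_Q/\kappa$, contradicting Lemma 1.

**The ratio.** Take $Q_i=-x^2/8+\sqrt\nu\,xu/2-\nu\chi_i^1u^2/2$. Its average is $-t^2/2$, where $t=x/2-\sqrt\nu u$. Start at $t_0=1$. Then $\Phi_Q\equiv0$, $\Delta_Q=9/4$, and $\mathbb Et_k=(1+\beta/4-\alpha\nu)^k$. If $\beta\ge4\alpha\nu$, then $\bar{\mathcal G}_Q\ge1/4$, again contradicting Lemma 1.

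**The drift model.** For a parameter $\beta'\in(0,\beta]$, put
$$\delta=\min\Big\{\frac1{2K},\frac\beta8\Big\},\quad r=\sqrt{\frac{\beta'}{16\alpha\nu}},\quad\lambda_s=\frac\delta\alpha,\quad B=r(\nu-\lambda_s),\quad A=Br-\lambda_s .$$
Since $\beta<4\alpha\nu$, we have $r<1/2$ and $\lambda_s<\nu/2$. With $\tilde x=\sqrt{\alpha/\beta}\,x$, define
$$Q_i^{\rm dr}=-\tfrac12A\tilde x^2+B\tilde xu-\tfrac12\nu\chi_i^1u^2,\qquad(\tilde x_0,u_0)=(1,r).$$
This is a model, because $|A|\alpha/\beta\le1/8$ and $B\sqrt{\alpha/\beta}\le\sqrt\nu/4$.

In the coordinates $(\tilde x,u)$, both step sizes equal $\alpha$. The mean operator is the matrix
$$\begin{pmatrix}-A&B\\-B&\nu\end{pmatrix}.$$
Its eigenvectors are $(1,r)$ and $(r,1)$, with respective eigenvalues $\lambda_s$ and $\lambda_f=\nu-Br\in[3\nu/4,\nu]$. The mean trajectory is therefore $(1-\delta)^k(1,r)$, and $(1-\delta)^k\ge1/2$ for $k\le K$.

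The primal function is $\Phi_Q=\lambda_s\lambda_f\tilde x^2/(2\nu)\ge0$. Hence
$$\Delta_Q\le\frac{\lambda_s}2+\frac{\lambda_s\delta}\beta+\kappa\lambda_s^2r^2\le\lambda_s,\qquad\bar{\mathcal G}_Q\ge\frac{\lambda_s\delta}{4\beta}. \tag{7}$$
Lemma 1 yields $\delta\le4\beta\bar\epsilon<\beta/8$. It follows that
$$\delta=\frac1{2K},\qquad K\ge\frac1{8\beta\bar\epsilon}\ge\frac\kappa\beta . \tag{8}$$
This proves the lemma. It also shows that $K$ is large when $\kappa_0$ is large. ∎

## C Proof of Lemma 3

Choose $\varsigma_i\in\{0,\pm1/4\}$, with each nonzero value used $\lfloor m/2\rfloor$ times. For the drift model, write
$$\bar u_k=r(1-\delta)^k,\qquad\sigma=M_Kr\delta/\sqrt b.$$
By (8) and the definitions,
$$\frac{\sigma^2}{\lambda_s}=\frac{M_K^2\beta'\kappa}{64\,bK}. \tag{9}$$

**Step 1: noise caused by the mean drift.** This step holds for any $\beta'$. Let $Z_k$ be the average of $\varsigma_i(\bar u_k-\bar u_{\tau_i(k)})$ over the $k$th minibatch, minus its average over all $i$.

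The age $k-\tau_i(k)$ is a geometric variable with parameter $p$, truncated at $k$. For $K/4\le k<K$, its mean is $(1-(1-p)^k)/p\ge M_K/8$, and its fourth moment is at most $CM_K^4$. The quantity $f_i=\bar u_{\tau_i(k)}-\bar u_k$ lies between $r\delta/2$ and $r\delta$ times the age. The variance over a uniform index satisfies
$$\operatorname{Var}_i(\varsigma_if_i)\ge\frac1{16m^2}\sum_{\varsigma_i>0>\varsigma_j}(f_i+f_j)^2 .$$
Given the ages, $Z_k$ is an average of $b$ independent centered variables. Hence, for $K/4\le k<K$,
$$\mathbb EZ_k=0,\qquad\mathbb EZ_k^2=b^{-1}\mathbb E\operatorname{Var}_i(\varsigma_if_i)\ge c\sigma^2,\qquad\mathbb EZ_k^4\le C\sigma^4. \tag{10}$$
Hölder's inequality gives $\mathbb E(Z_k)_-=\frac12\mathbb E|Z_k|\ge c\sigma$. By the Paley–Zygmund inequality, there are universal $c_1,c_2\in(0,1]$ such that, for these $k$,
$$\mathbb P(Z_k\le-3c_1\sigma)\ge c_2. \tag{11}$$

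**Step 2: the constrained model.** Set $\beta'=\beta_*$ and $\lambda=c_1\sigma$. Consider
$$Q_i=Q_i^{\rm dr}+y(\lambda+\varsigma_iu),\qquad y\in[0,\beta\lambda],\quad y_0=0,$$
with all other coordinates wide. This has the form (5). The added terms average to $\lambda y$, so the mean dynamics of $(\tilde x,u)$ are unchanged, and $\Delta_Q\le\lambda_s+\lambda^2$.

**Step 3: fluctuations around the drift are small.** By (8), $\delta\le\beta/(2\kappa)\le2\alpha\nu/\kappa$. Also $\delta\le1/(2M_K)\le\sqrt\kappa\,\beta_*/2$. Multiplying these bounds gives $\delta^2\le\alpha\nu\beta_*/16$ for $\kappa\ge256$. Equivalently, $\lambda_s\le r\nu$.

Define $\zeta=(\zeta^1,\zeta^2)$ by $(\tilde x,u)=r^{-1}\zeta^1(1,r)+\zeta^2(r,1)$, so that $u=\zeta^1+\zeta^2$. In the coordinates $(\tilde x,u)$, the $i$th component operator is
$$r^{-1}\lambda_s\zeta^1(1,r)+\lambda_f\zeta^2(r,1)+\big(0,\ \nu(\chi_i^1-1)u-\varsigma_iy\big).$$
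Its values at two feasible points differ by at most $C\nu(\|\zeta-\zeta'\|+\sigma)$. Here we used $\lambda_s\le r\nu$ and $|y-y'|\le\beta\lambda\le320\nu\sigma$.

Let $\hat\zeta_k=\zeta_k-(\bar u_k,0)$, and let $\mathsf e_k^{\rm dr}$ be the estimator error in the coordinates $(\tilde x,u)$. Put
$$\hat S=\sum_{k<K}\mathbb E\frac1m\sum_i\|\hat\zeta_k-\hat\zeta_{\tau_i(k)}\|^2,\qquad\hat N=\sum_{k<K}\mathbb E\|\mathsf e_k^{\rm dr}\|^2 .$$
Since $\mathbb Ef_i^2\le Cb\sigma^2$ for every $k<K$, we obtain
$$\hat N\le\frac{C\nu^2}b\big(\hat S+Kb\sigma^2\big). \tag{12}$$

The two coordinates of $\hat\zeta$ start at zero and follow scalar linear recursions with multipliers $1-\delta$ and $1-\alpha\lambda_f$. Their inputs are martingale differences of size at most $2\alpha r\|\mathsf e_k^{\rm dr}\|$ and $2\alpha\|\mathsf e_k^{\rm dr}\|$, respectively. For a multiplier $\rho\in(0,1)$ and a delay $\ell$,
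$$\sum_{t\ge0}\big(\rho^t-\rho^{t-\ell}\mathbf 1\{t\ge\ell\}\big)^2=\frac{2(1-\rho^\ell)}{1-\rho^2}\le2\min\Big\{\ell,\frac1{1-\rho}\Big\}.$$
Orthogonality of martingale differences and Lemma 6(b) now give
$$\hat S\le C\alpha^2\Big(r^2M_K+\frac1{\alpha\nu}\Big)\hat N\le C\alpha\nu\,\frac{\beta_*M_K+1}b\big(\hat S+Kb\sigma^2\big)\le\frac C\kappa\big(\hat S+Kb\sigma^2\big).$$
For large $\kappa_0$, this implies $\hat S\le CKb\sigma^2/\kappa$.

**Step 4: the residual.** Write the error in coordinate $y$ as $\mathsf e_k^y=Z_k+\hat Z_k$, where $\hat Z_k$ is defined like $Z_k$ with $u-\bar u$ in place of $\bar u$. Step 3 gives $\sum_{k<K}\mathbb E\hat Z_k^2\le C\hat S/b\le CK\sigma^2/\kappa$. By Markov's inequality,
$$\sum_{k<K}\mathbb P(\hat Z_k>\lambda)\le CK/\kappa. \tag{13}$$

If $Z_k\le-3\lambda$ and $\hat Z_k\le\lambda$, then the estimated derivative in $y$ is at most $-\lambda$. This forces $y_{k+1}=\beta\lambda$. The exact derivative is $\lambda$, so an exact step from there returns $y$ to zero, and $\mathcal G(z_{k+1})\ge\lambda^2$. By (11) and (13),
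$$\bar{\mathcal G}_Q\ge(c_2/2-C/\kappa)\lambda^2\ge c\lambda^2.$$
Lemma 1 gives $c\lambda^2\le\bar\epsilon(\lambda_s+\lambda^2)$. Since $\bar\epsilon\le1/(8\kappa_0)$, we conclude that $\bar\epsilon\ge c\sigma^2/\lambda_s$. By (9), $K\bar\epsilon\ge cM_K^2\beta_*\kappa/b=c/\beta_*$. ∎

## D Proof of Lemma 4

Take $\beta'=\beta$ and the wide model
$$Q_i=Q_i^{\rm dr}+\varsigma_iyu+\tfrac14yv-\tfrac12\nu\chi_i^2v^2,\qquad y_0=v_0=0 .$$
Its coupling matrix has norm at most $(\nu/16+1/8)^{1/2}\le1/2$. In the average, the pairs $(x,u)$ and $(y,v)$ decouple. The second pair adds $y^2/(32\nu)$ to $\Phi_Q$ and nothing to the initial gradient, so $\Delta_Q\le\lambda_s$.

Condition on all the refresh sets. They are independent of the minibatch indices, so the estimator remains unbiased and the conditional mean of $u_k$ is $\bar u_k$. The times $\tau_i(k)$ are now fixed. The variance over $i$ is a convex function of the vector of entries. Jensen's inequality and (10) therefore give
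$$\mathbb E(\mathsf e_k^y)^2=b^{-1}\mathbb E\operatorname{Var}_i\big(\varsigma_i(u_k-u_{\tau_i(k)})\big)\ge c\sigma^2\qquad(K/4\le k<K).$$

The exact derivatives in $y$ and $v$ are $v/4$ and $y/4-\nu v$. Hence $y^2+v^2\le C\mathcal G$. Let $\mathcal E_k=\mathbb E[y_k^2/\beta+v_k^2/\alpha]$. When we expand one step, the terms in $y_kv_k$ cancel. Dropping nonnegative squares leaves
$$\mathcal E_{k+1}\ge\mathcal E_k-2\nu\mathbb Ev_k^2+\beta\,\mathbb E(\mathsf e_k^y)^2 .$$
Sum up to any $k\in[K/2,K]$ and use $\beta\le\alpha$. This gives
$$c\beta K\sigma^2\le C\beta^{-1}\mathbb E\mathcal G(z_k)+C\nu K\bar{\mathcal G}_Q .$$
Average over these $k$. Since $1/\beta\le K/\kappa$ by (8), we obtain $\bar{\mathcal G}_Q\ge c\kappa\beta\sigma^2$. Lemma 1 and (9) finish the proof. ∎

## E Proof of Theorem 2

Use the step sizes (2). Until $c_0$ is fixed at the end, the constants $C$ do not depend on it. Let $\|z\|_*^2=\|\theta\|^2/\beta+\|w\|^2/\alpha$, with inner product $\langle\cdot,\cdot\rangle_*$. The feasible set is a product, so $\Pi$ is also the projection in this norm. Put $Sz=z-DF(z)$ and $T=\Pi\circ S$.

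For feasible $z,z'$, let $\mathbf C_i$ be the average of $-\nabla^2_{ww}\mathcal L_i$ along the segment joining them. Let $\mathbf C$ be the mean of the $\mathbf C_i$, and define
$$P(z,z')=\|\theta-\theta'\|^2+(w-w')^\top\mathbf C(w-w').$$
We have $\mathbf C\succeq I/\kappa$. Concavity of each component gives $\mathbf C_i^2\preceq\mathbf C_i$. Together with $\kappa\beta\le\alpha$, these facts imply
$$\|w-w'\|^2\le\kappa P(z,z'),\qquad\frac1m\sum_i\|DF_i(z)-DF_i(z')\|_*^2\le4\alpha P(z,z'). \tag{14}$$
The mixed Hessian blocks cancel in $\langle F(z)-F(z'),z-z'\rangle$, so this inner product is at least $P(z,z')-2\|\theta-\theta'\|^2$. Since $\alpha\le1/4$,
$$\|Sz-Sz'\|_*^2\le\|z-z'\|_*^2-P(z,z')+4\|\theta-\theta'\|^2\le(1+4\beta)\|z-z'\|_*^2. \tag{15}$$

Let $\xi_k=D\mathsf e_k$. For $k<0$, set $z_k=z_0$ and $\xi_k=-DF(z_0)$. Then $z_{k+1}=\Pi(Sz_k-\xi_k)$ for every integer $k$. Define the step $d_k=z_{k+1}-z_k$ and the overshoot $o_k=Sz_k-\xi_k-z_{k+1}$. They satisfy
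$$d_k=-DF(z_k)-\xi_k-o_k. \tag{16}$$
With all sums over $0\le k<K$, put
$$X=\sum_k\frac{\mathbb E\|d_k^\theta\|^2}\beta,\qquad Y=\sum_k\frac{\mathbb E\|d_k^w\|^2}\alpha,\qquad N=\sum_k\mathbb E\|\xi_k\|_*^2 .$$
Finally let $\omega=\|DF(z_0)\|_*$ and $X'=X+\omega^2/\beta$. Assumption 3 gives $X'\le X+\Delta/c_0$.

### E.1 Comparison with Delayed Copies

The analyses in [2, 15] compare consecutive dual updates. The next lemma compares both variables over a whole window of delays.

**Lemma 5.** *For $1\le n\le\lceil1/\beta\rceil$,*
$$\Lambda_n:=\frac1n\sum_{\ell=1}^n\sum_{k=0}^{K-1}\mathbb E\big[P(z_k,z_{k-\ell})+\|d_k-d_{k-\ell}\|_*^2\big]\le C(n^2\beta X'+N).$$

*Proof.* We have $(1+4\beta)^{n+1}\le C$. Unbiasedness, non-expansiveness of $\Pi$ and (15) give, for $0\le t\le k\le t+n$,
$$\mathbb E\|z_k-T^{k-t}z_t\|_*^2\le C\sum_{j=t}^{k-1}\mathbb E\|\xi_j\|_*^2. \tag{17}$$
Let $j=k-\ell$. Firm non-expansiveness of $\Pi$ and (15) give
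$$\begin{aligned}P(z_k,z_j)+\|o_k-o_j\|_*^2\le{}&\|z_k-z_j\|_*^2-\|z_{k+1}-z_{j+1}\|_*^2+4\|\theta_k-\theta_j\|^2\\&+\|\xi_k-\xi_j\|_*^2-2\langle Sz_k-Sz_j,\xi_k-\xi_j\rangle_* .\end{aligned}\tag{18}$$
Take expectations, sum over $k$, and average over $\ell$. The first two terms telescope to a nonpositive quantity. The next two contribute at most $4n^2\beta X+4N+2n\omega^2$. The inner product with $\xi_k$ has mean zero. It remains to bound $\mathbb E\langle Sz_k-Sz_j,\xi_j\rangle_*$.

*Terms with $j\ge0$.* Fix $k$ and put $t=\max\{k-n,0\}$. For $j\ge t$, both $Sz_j$ and $ST^{k-t}z_t$ are determined before $\xi_j$ is drawn. Therefore
$$\sum_{j=t}^{k-1}\mathbb E\langle Sz_k-Sz_j,\xi_j\rangle_*=\mathbb E\Big\langle Sz_k-ST^{k-t}z_t,\sum_{j=t}^{k-1}\xi_j\Big\rangle_*\le C\sum_{j=t}^{k-1}\mathbb E\|\xi_j\|_*^2 .$$
The inequality uses Cauchy–Schwarz, (15), (17) and orthogonality of the $\xi_j$. Summing over $k$ and dividing by $n$ gives at most $CN$.

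*Terms with $j<0$.* Here $k<n$, and (15) gives $\|T^kz_0-z_0\|_*\le Cn\omega$. By (17), each term is at most $C\omega(n\omega+\sqrt N)$. For each $\ell$ there are at most $n$ such terms, so they contribute at most $C(n^2\omega^2+N)$.

The summed and averaged left side of (18) is thus at most $C(n^2\beta X'+N)$. Finally, (14) and (16) give
$$\|d_k-d_j\|_*^2\le3\big(P(z_k,z_j)+\|\xi_k-\xi_j\|_*^2+\|o_k-o_j\|_*^2\big),$$
and all three terms have already been bounded. ∎

### E.2 Completion of the Proof

**Variance.** Let $M=\lceil1/p\rceil$ and $n=\min\{M,\lceil1/\beta\rceil\}$. Apply both parts of Lemma 6 to $\mathsf a_{k,i}=DF_i(z_k)$, and then use (14) and Lemma 5:
$$N\le\frac{C\alpha}b\frac{M^2}{n^2}\Lambda_n\le\frac{C\alpha}b\big[M^2\beta X'+(1+M^2\beta^2)N\big].$$
By (2), $\alpha\le c_0$ and $\alpha\beta M^2/b\le4c_0^3$. For small $c_0$ we obtain
$$N\le Cc_0X'. \tag{19}$$

**Dual movement.** Now take $n=\lceil\sqrt{\kappa/\alpha}\,\rceil\le\lceil1/\beta\rceil$. We have the identity
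$$d_k^w=\frac1n\sum_{\ell=1}^n(d_k^w-d_{k-\ell}^w)+\frac{w_k-w_{k-n}}n .$$
Lemma 6(a) and (14) give $\sum_k\mathbb E\|w_k-w_{k-n}\|^2\le6\kappa\Lambda_n$. Since $n^2\beta\le4c_0$, Lemma 5 and (19) yield
$$Y\le\Big(2+\frac{12\kappa}{n^2\alpha}\Big)\Lambda_n\le Cc_0X'. \tag{20}$$

**Primal movement.** The primal projection inequality gives
$$\langle\nabla_\theta\mathcal L(z_k),d_k^\theta\rangle\le\frac{\|\xi_k^\theta\|^2-\|d_k^\theta\|^2}{2\beta}.$$
Put $h_k=\nabla_w\mathcal L(z_k)-o_{k-1}^w/\alpha$. The vector $o_{k-1}^w$ is normal to $\mathsf W$ at $w_k$, so
$$\langle\nabla_w\mathcal L(z_k),w-w_k\rangle\le\langle h_k,w-w_k\rangle\qquad(w\in\mathsf W). \tag{21}$$
By (16) at time $k-1$ and Assumption 1,
$$\alpha\|h_k\|^2\le C\big(\|d_{k-1}^w\|^2/\alpha+\|\xi_{k-1}\|_*^2+\|d_{k-1}^\theta\|^2\big). \tag{22}$$
Sum the smoothness inequality $\mathcal L(z_{k+1})-\mathcal L(z_k)\le\langle\nabla\mathcal L(z_k),d_k\rangle+\|d_k\|^2$ over $k$. Bound its dual part using (21), Young's inequality and (22). This gives
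$$X/2\le\mathcal L(z_0)-\mathbb E\mathcal L(z_K)+C(\beta X+Y+N+\omega^2).$$
By (19) and (20), the last term is at most $Cc_0X'\le Cc_0X+C\Delta$. Fix $c_0$ small enough that $Cc_0\le1/4$. Then
$$X/4\le\mathcal L(z_0)-\mathbb E\mathcal L(z_K)+C\Delta. \tag{23}$$

**The terminal value.** We have $\mathcal L(z_0)\le\Phi(\theta_0)$. Strong concavity and (21) give $\mathcal L(z_K)\ge\min\Phi-\kappa\|h_K\|^2/2$.

Write $U_K=X+Y+N$ to show the dependence on the horizon. By (19) and (20), $U_K\le C(X+\Delta)$. Since $\Theta$ is compact, $U_K$ grows at most linearly in $K$. On the other hand, (22) and (23) give, for every $K\ge1$,
$$U_K\le C_1\Delta+A_1(U_K-U_{K-1}).$$
Here $C_1$ is universal, and $A_1\ge2$ does not depend on $K$. Equivalently,
$$U_K-C_1\Delta\ge\frac{A_1}{A_1-1}\,(U_{K-1}-C_1\Delta).$$
If $U_K-C_1\Delta$ were ever positive, it would grow geometrically, which is impossible. Hence $U_K\le C_1\Delta$ for all $K$.

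Finally, $\beta\mathcal G(z_k)\le\|Tz_k-z_k\|_*^2\le2\|d_k\|_*^2+2\|\xi_k\|_*^2$. Therefore $\bar{\mathcal G}\le2U_{K+1}/(\beta K)\le2C_1\Delta/(\beta K)$. The theorem follows from $1/\beta=c_0^{-2}\max\{\kappa,p^{-1}\sqrt{\kappa/b}\}$. ∎

## F Auxiliary Lemma

**Lemma 6.** *Let $\mathsf a_k=(\mathsf a_{k,i})_{i\le m}$ be tuples of vectors in an inner product space. Suppose that $\mathsf a_k$ is determined by the draws before iteration $k$, and that $\mathsf a_k=\mathsf a_0$ for $k<0$. Write $\|\mathsf a\|^2=\frac1m\sum_i\|\mathsf a_i\|^2$ and $\Gamma(\ell)^2=\sum_{k=0}^{K-1}\mathbb E\|\mathsf a_k-\mathsf a_{k-\ell}\|^2$.*

*(a) For all $\ell,n\ge1$, $\ \Gamma(\ell)^2\le6\lceil\ell/n\rceil^2\,\frac1n\sum_{t=1}^n\Gamma(t)^2$.*

*(b) The stored tuples $\mathsf t_k=(\mathsf a_{\tau_i(k),i})_i$ satisfy $\sum_{k=0}^{K-1}\mathbb E\|\mathsf a_k-\mathsf t_k\|^2\le14\max_{\ell\le M_K}\Gamma(\ell)^2$.*

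*Proof.* (a) The triangle inequality and a shift of the summation index give $\Gamma(\ell)\le\Gamma(t)+\Gamma(|\ell-t|)$. For $\ell\le n$, square this and average over $t=1,\dots,n$. Each value of $|\ell-t|$ occurs at most twice, which gives the factor $6$. For larger $\ell$, split the delay into $\lceil\ell/n\rceil$ pieces of length at most $n$.

(b) Let $M=\lceil1/p\rceil$. The function $\Gamma$ is constant on $\ell\ge K$, so $\bar\Gamma:=\max_{\ell\le M}\Gamma(\ell)$ equals $\max_{\ell\le M_K}\Gamma(\ell)$. Put
$$\mathsf r_k=\frac1M\sum_{\ell=1}^M\mathsf a_{k-\ell},\qquad W_k=\mathbb E\|\mathsf t_k-\mathsf r_k\|^2,$$
so that $W_0=0$. The tuple $\mathsf r_{k+1}$ is determined before $J_k$ is drawn. By Young's inequality,
$$\begin{aligned}W_{k+1}&=p\,\mathbb E\|\mathsf a_k-\mathsf r_{k+1}\|^2+(1-p)\,\mathbb E\|\mathsf t_k-\mathsf r_{k+1}\|^2\\&\le p\,\mathbb E\|\mathsf a_k-\mathsf r_{k+1}\|^2+(1-p/2)W_k+\frac2{pM^2}\mathbb E\|\mathsf a_k-\mathsf a_{k-M}\|^2 .\end{aligned}$$
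By convexity, both $\sum_k\mathbb E\|\mathsf a_k-\mathsf r_{k+1}\|^2$ and $\sum_k\mathbb E\|\mathsf a_k-\mathsf r_k\|^2$ are at most $\bar\Gamma^2$. Summing the recursion and using $pM\ge1$ gives $\sum_{k<K}W_k\le6\bar\Gamma^2$. The required sum is therefore at most $2\bar\Gamma^2+12\bar\Gamma^2$. ∎
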